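\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{problem}[thm]{Problem}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\pl}{\log^{O(1)}n}

\title{Markov bases for typical sparse tables: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov bases of the no-three-way interaction model can be arbitrarily
complicated. We determine when this complexity is present in random data. For
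an $n\times n\times n$ table with independent, identically distributed Poisson
entries and expected total $\lambda n^2$, there is a sharp threshold at
$\lambda=1/4$. Above it, moves of bounded degree connect the observed table to
almost all of its fiber, and so do basic moves if boundedly many cells may
become negative. Below it, moves of degree $cn/\log n$ reach almost none of the
fiber, even with a total of $cn/\log n$ negative counts, and the
Diaconis--Sturmfels chain needs exponential time with every Markov basis.
\end{abstract}

\section{Introduction}

An exact conditional test of a log-linear model compares the observed table with
the other tables in its fiber, those with the same sufficient statistics.
Diaconis and Sturmfels \cite{DS} showed that one finite set of moves, a Markov
basis, connects every fiber of the model. This turns the test into a Markov chain
computation. The method matters most for sparse tables, where asymptotic
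approximations are unreliable.

Its best known limitations concern the worst case. De Loera and Onn \cite{DO}
built fibers of the no-three-way interaction model that require arbitrarily
complicated moves, and Windisch \cite{Win} built fibers on which the chain mixes
slowly. The survey of Almendra-Hern\'andez, De Loera and Petrovi\'c \cite{ADP}
stresses two further points. First, a Markov basis is computed without looking at
the data, so most of its moves may be irrelevant to the table at hand; see also
\cite{DFRSZ}. Second, the common remedy of using simple moves and letting some
cells become negative can also fail on suitably constructed fibers. This leaves a
basic question open. \emph{Do these difficulties occur for a table that is
actually drawn from the model?}

We answer it for $n\times n\times n$ tables drawn from the uniform distribution,
with expected sample size $\lambda n^2$. Here $\lambda$ is the expected value of
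each entry of the two-way margins. We prove the following.
\begin{enumerate}
\item If $\lambda>1/4$, then moves of degree at most a constant $K(\lambda)$
connect almost all of the observed fiber; see Theorem~\ref{thm:above}.
\item If $\lambda<1/4$, then almost all of the fiber is out of reach of moves of
degree $cn/\log n$; see Theorem~\ref{thm:below}. Every Markov basis then gives an
exponentially slow chain; see Corollary~\ref{cor:slow}.
\item Relaxing non-negativity does not move the threshold. Basic moves with
boundedly many negative counts suffice above $1/4$, and $cn/\log n$ negative
counts do not suffice below it; see Corollary~\ref{cor:relax}.
\end{enumerate}

Earlier connectivity theorems for this model treat narrow formats, such as
$2\times J\times K$, $3\times3\times K$ and $3\times4\times K$ \cite{BB,YB}, or
special margins, such as those of Latin squares \cite{JM}. Difficulties with
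sparse random tables were observed experimentally in \cite{BP}. To our knowledge,
the threshold has not been located or conjectured before.

The proofs use several ideas from combinatorics. Moves are viewed as triangulated
surfaces, as in the theory of Latin bitrades \cite{CL}. Counts of triangulations
determine thresholds in random $2$-complexes in the work of Luria and Peled
\cite{LuP} and of Lubetzky and Peled \cite{LP}. Above the threshold we adapt
Keevash's algebraic template \cite{Kee} and the absorbers used for graph
decompositions \cite{BKLO}. The picture below the threshold resembles the
shattering of solution spaces in random constraint satisfaction \cite{AC}.

Section~\ref{sec:def} fixes notation. Section~\ref{sec:main} states the two main
theorems and explains the constant $1/4$. Section~\ref{sec:relax} treats negative
cells, and Section~\ref{sec:disc} lists open problems. The proofs are collected
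in Appendix~\ref{app}.

\section{Three-way tables, fibers, and moves}\label{sec:def}

Let $V_1,V_2,V_3$ be disjoint copies of $[n]$, whose elements we call
\emph{levels}. A \emph{cell} consists of one level from each class. A \emph{line}
is a pair of levels from different classes, directed from $V_a$ to $V_{a+1}$ with
indices modulo $3$. Thus a cell is a directed triangle whose sides are three
lines. A \emph{table} is an integer combination of cells, with positive and
negative parts $u^\pm$ and $1$-norm $|u|$. The design matrix $A$ of the
no-three-way interaction model sends a cell to the sum of its sides, so $Au$
lists the two-way margins of $u$.

\begin{defn}
The \emph{fiber} of $b$ is $\F(b)=\{u\ge0:Au=b\}$. The reference distribution of
the exact test is $\pi_b(u)\propto1/\prod_cu_c!$ on $\F(b)$. A \emph{move} is a
table $\zeta$ with $A\zeta=0$, and its \emph{degree} is $|\zeta^+|=|\zeta^-|$.
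\end{defn}

The nonzero moves of smallest degree are the \emph{basic moves}. They have degree
$4$ and alternate in sign on a $2\times2\times2$ subtable. A sum of moves is
\emph{conformal} if no cancellation occurs in any cell. A nonzero move is
\emph{primitive} if it is not a conformal sum of two nonzero moves. The primitive
moves form the Graver basis, and every move is a conformal sum of them.

\begin{defn}
For $u\ge0$, the \emph{component} $\C_{K,\nu}(u)$ is the set of tables in
$\F(Au)$ that can be reached from $u$ by moves of degree at most $K$, passing only
through tables $w$ with $|w^-|\le\nu$.
\end{defn}

\begin{example}
Let $u$ be a Latin square of order $3$, written as a $0/1$ table. Its fiber has
$12$ elements. No basic move applies to $u$, so $\C_{4,0}(u)=\{u\}$. By \cite{JM},
allowing a single entry $-1$ gives $\C_{4,1}(u)=\F(Au)$.
\end{example}

Without negative entries, no degree bound works for all fibers.

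\begin{prop}[\cite{DO}]\label{prop:DO}
For every $K$ there are $n$ and a table $u\ge0$ with $\C_{K,0}(u)\ne\F(Au)$.
\end{prop}

From now on $\lambda>0$ is fixed, $U$ has independent Poisson entries of mean
$\lambda/n$, and $b=AU$. Given $b$, the table $U$ has law $\pi_b$. An event holds
\emph{with high probability} if its probability tends to $1$ as $n\to\infty$.
Logarithms are natural, and implied constants may depend on $\lambda$ and on other
fixed parameters.

\section{How complicated are the moves that typical data need?}\label{sec:main}

\subsection{More than a quarter of an observation per line}

\begin{thm}\label{thm:above}
For every $\lambda>1/4$ there is a constant $K$ such that
$\pi_b(\C_{K,0}(U))\to1$ in probability.
\end{thm}

In this range the complicated moves of Proposition~\ref{prop:DO} are irrelevant to
the test. A chain that is irreducible on $\C_{K,0}(U)$ and reversible for $\pi_b$
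has a limiting law within $o(1)$ of $\pi_b$ in total variation. Note that only a
fraction of about $\lambda/n$ of the cells is occupied. Near the threshold, about
$78\%$ of the entries of the margins are zero.

\subsection{Less than a quarter of an observation per line}

\begin{thm}\label{thm:below}
For every $\lambda<1/4$ there is $c>0$ such that, for $K=cn/\log n$, with high
probability
\[
\pi_b(\C_{K,K}(U))\le n^{-(\lambda-o(1))n^2}.
\]
\end{thm}

So the degree that is needed jumps from a constant to at least $n^{1-o(1)}$. A full
Markov basis contains the necessary large moves, but the chain does not find them.

\begin{cor}\label{cor:slow}
Let $\lambda<1/4$. Fix any sign-symmetric distribution on moves that does not
depend on the data, for example the uniform distribution on a Markov basis or on
the Graver basis. Start the Metropolis--Hastings chain for $\pi_b$ with this
proposal at $U$. With high probability its first $e^{cn/2}$ states lie in
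$\C_{K,0}(U)$, where $c$ and $K$ are as in Theorem~\ref{thm:below}. In particular,
its law at these times is at total variation distance $1-o(1)$ from $\pi_b$.
\end{cor}

\subsection{Where does the constant come from?}

A \emph{map} of size $s$ is a connected closed surface glued from $s$ black and $s$
white triangles. The corners of each triangle are numbered $1,2,3$, and each side
of a black triangle is glued to the like-numbered side of a white one. A map of
genus $g$ has $s+2-2g$ vertices, and it is \emph{planar} if $g=0$. If we label the
vertices by levels of the matching classes, then the white faces minus the black
faces form a move. A map is \emph{rooted} by distinguishing a black face, unless we
specify a white one. The two choices give the same counts.

Rooted maps in this sense are equivalent to rooted hypermaps, whose numbers are
known. Let $f_{g,s}$ be the number with genus $g$ and size $s$.

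\begin{prop}[\cite{Tut}; {\cite[Equation (11)]{KZ}}]\label{prop:count}
The planar generating function is
\[
\Phi(\xi)=\sum_{s\ge1}f_{0,s}\xi^s=\frac{(1-8\xi)^{3/2}-1+12\xi-24\xi^2}{32\xi^2},
\]
so that $\Phi(1/8)=1/4$ and $\Phi'(1/8)=8$. Moreover $f_{g,1}=0$ for $g\ge1$, and
for $s\ge2$,
\begin{align*}
(s+1)f_{g,s}={}&3(2s-1)f_{g,s-1}+3(s-2)f_{g,s-2}+(s-1)^2(s-2)f_{g-1,s-2}\\
&+\sum_{i=0}^g\sum_{j=1}^{s-3}(4+6j)(s-2-j)f_{i,j}f_{g-i,s-2-j}.
\end{align*}
\end{prop}

Most maps contain parts that play no role in producing a given white face. The next
definition removes them.

\begin{defn}
A nonempty set $S$ of black faces, covering the vertex set $V(S)$, has
\emph{excess} $\ex(S)=|V(S)|-|S|$. It is \emph{tight} if $\ex(S)=2-2g$. A
\emph{minimal sphere} is a planar map rooted at a white face in which no proper
tight set covers the three root vertices. Let $\alpha_s$ be the number of minimal
spheres of size $s$.
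\end{defn}

\begin{prop}\label{prop:four}
The series $\alpha(\xi)=\sum_s\alpha_s\xi^s$ satisfies
$\alpha(\Phi)=\Phi^2/(\xi(1+\Phi)^3)$, and its radius of convergence is $1/4$.
\end{prop}

\begin{example}
We have $\alpha(\xi)=\xi+\xi^4+3\xi^6+4\xi^7+\cdots$. The term $\xi^4$ is the
octahedron, which is the basic move. The term $3\xi^6$ counts hexagonal bipyramids.
The term $4\xi^7$ counts octahedra in which one of the four black faces is itself
produced by a second octahedron.
\end{example}

A minimal sphere of size $s$ whose root is labeled by a given cell has $s-1$ further
vertices and needs $s$ observations. The expected number of copies in $U$ is thus
about $\alpha_s\lambda^s/n$. This decays exponentially in $s$ for $\lambda<1/4$ and
is unbounded for $\lambda>1/4$. The count identifies the constant but proves neither
theorem. Below the threshold we must control surfaces of every genus and arbitrarily
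long sequences of moves. Above it we must pass from producing a single cell to
reaching an independent sample from the fiber.

\section{Does relaxing non-negativity help?}\label{sec:relax}

Bunea and Besag \cite{BB} proposed using only basic moves and letting the chain
carry an entry $-1$. The $(-q,S)$-relaxed fibers of \cite{ADP} generalize this by
allowing entries down to $-q$ on a set $S$ of cells. Our theorems show what such
relaxations achieve on typical data.

\begin{cor}\label{cor:relax}
If $\lambda>1/4$, there is a constant $\nu$ such that $\pi_b(\C_{4,\nu}(U))\to1$ in
probability. If $\lambda<1/4$, then $\pi_b(\C_{4,\nu}(U))\to0$ in probability for
$\nu=cn/\log n$.
\end{cor}

Above the threshold, then, no Markov basis has to be computed. Below it, every
$(-q,S)$-relaxation with $q|S|\le cn/\log n$ fails for all moves of degree at most
$cn/\log n$, even if $S$ is chosen after seeing the data. A larger relaxation can
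succeed only through tables that carry many negative counts at once.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:below} applies to any sampler whose steps have small degree,
including data-dependent ones in the spirit of dynamic Markov bases \cite{Dob}. It
says nothing against methods that build distant tables directly from the margins,
such as the SAT-based samplers of \cite{SW}. Its proof uses only an upper bound on
the cell means. It therefore extends to every distribution in the model whose means
are at most $\lambda/n$, with $\lambda<1/4$, and whose expected sample size has order
$n^2$. The bound becomes $n^{-(1-o(1))|U|}$.

Theorem~\ref{thm:above} concerns connectivity, and we have not tried to make its
constant $K$ practical. We leave the following questions open.

\begin{problem}
For $\lambda>1/4$, does a chain with moves of bounded degree, started at $U$,
approach $\pi_b$ in polynomial time?
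\end{problem}

\begin{problem}
What happens at $\lambda=1/4$, and how does the least admissible $K$ behave as
$\lambda$ decreases to $1/4$? What are the thresholds for $\C_{4,0}$ and $\C_{4,1}$?
\end{problem}

\begin{problem}
Find the threshold for unequal numbers of levels, for non-uniform distributions in
the model, and for other hierarchical models.
\end{problem}

\begin{thebibliography}{99}\small
\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase
transitions. In \emph{Proc.\ 49th FOCS}, 2008.
\bibitem{ADP} F.~Almendra-Hern\'andez, J.~A. De Loera, and S.~Petrovi\'c. Markov
bases: a 25 year update. \emph{J. Amer. Statist. Assoc.}, 119:1671--1686, 2024.
\bibitem{BP} M.~Bakenhus and S.~Petrovi\'c. Sampling lattice points in a polytope: a
Bayesian biased algorithm with random updates. arXiv:2307.02428.
\bibitem{BKLO} B.~Barber, D.~K\"uhn, A.~Lo, and D.~Osthus. Edge-decompositions of
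graphs with high minimum degree. \emph{Adv. Math.}, 288, 2016.
\bibitem{BB} F.~Bunea and J.~Besag. MCMC in $I\times J\times K$ contingency tables.
\emph{Fields Inst. Commun.}, 26:25--36, 2000.
\bibitem{CL} N.~Cavenagh and P.~Lison\v ek. Planar Eulerian triangulations are
equivalent to spherical Latin bitrades. \emph{J. Combin. Theory Ser. A}, 115, 2008.
\bibitem{DO} J.~A. De Loera and S.~Onn. Markov bases of three-way tables are
arbitrarily complicated. \emph{J. Symbolic Comput.}, 41:173--181, 2006.
\bibitem{DS} P.~Diaconis and B.~Sturmfels. Algebraic algorithms for sampling from
conditional distributions. \emph{Ann. Statist.}, 26:363--397, 1998.
\bibitem{Dob} A.~Dobra. Dynamic Markov bases. \emph{J. Comput. Graph. Statist.},
21:496--517, 2012.
\bibitem{DFRSZ} A.~Dobra, S.~E. Fienberg, A.~Rinaldo, A.~Slavkovi\'c, and Y.~Zhou.
Algebraic statistics and contingency table problems. In \emph{Emerging Applications
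of Algebraic Geometry}, pages 63--88. Springer, 2008.
\bibitem{EGJ} S.~Ehard, S.~Glock, and F.~Joos. Pseudorandom hypergraph matchings.
\emph{Combin. Probab. Comput.}, 29, 2020. arXiv:1907.09946.
\bibitem{JM} M.~T. Jacobson and P.~Matthews. Generating uniformly distributed random
Latin squares. \emph{J. Combin. Des.}, 4:405--437, 1996.
\bibitem{JLR} S.~Janson, T.~\L uczak, and A.~Ruci\'nski. \emph{Random Graphs}. Wiley,
2000.
\bibitem{KZ} M.~Kazarian and P.~Zograf. Virasoro constraints and topological recursion
for Grothendieck's dessin counting. \emph{Lett. Math. Phys.}, 105, 2015.
arXiv:1406.5976.
\bibitem{Kee} P.~Keevash. Counting designs. \emph{J. Eur. Math. Soc.}, 20, 2018.
\bibitem{LP} E.~Lubetzky and Y.~Peled. The threshold for stacked triangulations.
\emph{Int. Math. Res. Not.}, 2023.
\bibitem{LuP} Z.~Luria and Y.~Peled. On simple connectivity of random 2-complexes.
\emph{Discrete Comput. Geom.}, 67:17--32, 2022.
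\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics}, pages 148--188. Cambridge Univ. Press, 1989.
\bibitem{SW} P.~Scharpfenecker and T.~Windisch. SAT-sampling for statistical
significance testing in sparse contingency tables. arXiv:2511.05709.
\bibitem{Tut} W.~T. Tutte. A census of planar maps. \emph{Canad. J. Math.},
15:249--271, 1963.
\bibitem{Win} T.~Windisch. Rapid mixing and Markov bases. \emph{SIAM J. Discrete
Math.}, 30, 2016.
\bibitem{YB} R.~Yoshida and D.~Barnhill. Connecting tables with allowing negative cell
counts. arXiv:2205.07167.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Throughout, $n$ is sufficiently large.

\subsection{Proof of Proposition \ref{prop:four}}

To \emph{insert} a rooted planar map into a white face, delete that face and the root
face, and glue the two boundaries. Inserting a map of size $k$ raises the size by
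$k-1$. Inserting the map of size one changes nothing.

\begin{lem}\label{lem:tight}
Let $S,S'$ be nonempty sets of black faces of a map $M$ of genus $g$.
\begin{enumerate}
\item[(a)] $\ex(S)\ge2-2g$. If $S$ is tight, it is the set of black faces of a map
$M_S$ of genus $g$, and $M$ arises from $M_S$ by an insertion into each white face.
\item[(b)] Let $S,S'$ be tight. If they intersect, or if $g=0$ and they cover three
common vertices, then $S\cap S'$ is tight and $V(S\cap S')=V(S)\cap V(S')$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The union of the closed faces in $S$ has Euler characteristic $|V(S)|-2|S|$. The
regions of its complement are bounded by closed walks of total length $3|S|$. These
walks follow the corner numbers cyclically, so each has length at least $3$. Hence
there are at most $|S|$ regions. Each has Euler characteristic at most $1$, which gives
$2-2g\le\ex(S)$. Equality forces $|S|$ triangular discs. We take these as the white
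faces of $M_S$. Capping any one of them with a black face gives the inserted map.

(b) The inequality $\ex(S\cup S')\ge2-2g$ reads
$|V(S)\cap V(S')|\le2-2g+|S\cap S'|$. So $S\cap S'$ is nonempty in the second case as
well. Now (a) gives $|V(S\cap S')|\ge2-2g+|S\cap S'|$, and equality holds throughout.
\end{proof}

Take a planar map rooted at a white face. By (b) there is a smallest tight set $S$
covering the root vertices. The root lies in a white face of $M_S$ with the same three
vertices. Rooted at that face, $M_S$ is a minimal sphere, say of size $s$.

Give each black face weight $\xi$. Each of the other $s-1$ white faces of $M_S$ holds
an arbitrary insertion, of total weight $\Phi/\xi$. Each side of the root face of $M_S$
either coincides with the parallel side of the original root or bounds a digon with it.
Closing up such a digon gives an arbitrary rooted planar map. So the root face has
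weight $(1+\Phi)^3$. Conversely, after any such filling of a minimal sphere, its own
black faces form the smallest tight set covering the root vertices. Therefore
\[
\Phi=(1+\Phi)^3\sum_s\alpha_s\xi^s(\Phi/\xi)^{s-1},
\]
which is the stated identity. At $\xi=1/8$ it gives $\alpha(1/4)<\infty$. If $\alpha$
were analytic at $1/4$, then $\xi=\Phi^2/((1+\Phi)^3\alpha(\Phi))$ would be an analytic
function of $\Phi$ there, with derivative $1/8\ne0$. Then $\Phi$ would be analytic at
$1/8$, which it is not. \hfill$\square$

\medskip
We record two properties of minimal spheres for later use. The non-root vertices are
called \emph{inner}.

\begin{lem}\label{lem:min}
In a minimal sphere of size $s\ge4$, every proper set $S$ of black faces covers at least
$|S|$ inner vertices, and the full set covers $s-1$. The sphere is determined by the
vertex triples of its black faces and of its root.
\end{lem}

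\begin{proof}
A nonempty proper $S$ has excess at least $2$, and at least $3$ if it covers all the root
vertices. This gives the first claim. Two parallel edges would cut the sphere into two
discs, each closing up to a planar map. The black faces of the disc containing the root
would then contradict minimality. So the graph is a simple planar triangulation. It is
$3$-connected, and by Whitney's theorem it determines its faces.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below}}

\begin{lem}\label{lem:genus}
For $\xi<1/8$ there is $\varepsilon>0$ such that
$\sum_{s\le\varepsilon n}\sum_gf_{g,s}\xi^sn^{-2g}=O(1)$.
\end{lem}

\begin{proof}
Let $\Sigma_D$ be the sum over $s\le D$ and $g\ge1$. Divide the recurrence of
Proposition~\ref{prop:count} by $s+1$. The terms $i=0$ and $i=g$ then contribute at most
$\sum_j(4+12j)f_{0,j}f_{g,s-2-j}$, and the coefficient of $f_{g-1,s-2}$ is at most
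$(s-2)^2$. Put
\[
\kappa=6\xi+3\xi^2+\xi^2\bigl(4\Phi(\xi)+12\xi\Phi'(\xi)\bigr),\qquad
C=\sum_ss^2f_{0,s}\xi^s<\infty .
\]
The function $\kappa$ is increasing and equals $1$ at $\xi=1/8$, so $\kappa<1$. For
$D\le\varepsilon n$ and $\varepsilon\le1$, summing gives
\[
\Sigma_D\le(\kappa+\varepsilon^2)\Sigma_{D-1}+Cn^{-2}+6n\Sigma_{D-1}^2 .
\]
With $\varepsilon^2=(1-\kappa)/3$, induction yields $\Sigma_D\le3Cn^{-2}/(1-\kappa)$. The
planar terms sum to at most $\Phi(\xi)$.
\end{proof}

The next lemma shows that there are no primitive moves of intermediate size.

\begin{lem}\label{lem:gap}
For $\lambda<1/4$ there are $\varepsilon,C>0$ such that with high probability:
\begin{enumerate}
\item[(a)] every primitive move $\zeta$ of degree at most $\varepsilon n$ has degree at
most $C(1+|(U+\zeta)^-|)\log n$;
\item[(b)] there is a set $R$ of at most $n^2\log n$ cells that contains the support of
$U$, and the support of $\zeta^+$ for each such $\zeta$ with $U+\zeta\ge0$.
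\end{enumerate}
\end{lem}

\begin{proof}
Mark $j\ge1$ black faces of a map and root it at one of them. By Lemma~\ref{lem:tight}
there is a smallest tight set $S$ containing the marks. Call $M_S$ the \emph{core}, and
let $r_{g,s,j}$ count the rooted marked maps that are their own cores. Insertions into the
white faces of such a map leave the core unchanged. So different cores or different
insertions give different rooted marked maps.

Choose $\xi<1/8$ with $\Phi(\xi)=\lambda$. Into each white face of a core of size $s$,
insert an independent random rooted planar map, a given map of size $k$ having
probability $\xi^k/\lambda$. Its mean size is $\xi\Phi'(\xi)/\Phi(\xi)\le4$. So with
probability at least $1/2$ the result has size at most $8s$. A particular result of size
$s'$ has probability $\xi^{s'}/\lambda^s$. Hence
\[
\sum_{s\le\varepsilon n}\sum_gr_{g,s,j}\lambda^sn^{-2g}
\le2\sum_{s\le8\varepsilon n}\sum_g\binom sjf_{g,s}\xi^sn^{-2g}\le C_1^j .
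\]
The last step uses $\binom sj\le\eta^{-j}(1+\eta)^s$ with $(1+\eta)\xi<1/8$, and
Lemma~\ref{lem:genus} with $\varepsilon$ small enough.

Regard $U$ as a set of individual observations. To \emph{realize} a core, label its
vertices by levels, declare $m$ of the marked faces to be \emph{defects}, and assign
distinct observations to the other black faces, each lying in the cell that labels its
face. Let $Z_{j,m}$ count the realized cores of size at most $\varepsilon n$ with $j$
marks and $m$ defects. By the Poisson factorial moments,
\[
\E Z_{j,m}\le2^j\sum_{s\le\varepsilon n}\sum_gr_{g,s,j}\,n^{s+2-2g}(\lambda/n)^{s-m}
\le(2C_1)^jn^2(n/\lambda)^m .
\]
For $i=(m+1)\lceil\log n\rceil$ this gives $\E Z_{i+m,m}\le C_2^i$. By Markov's
inequality, with high probability $Z_{i+m,m}\le(eC_2)^i$ for all $m\ge0$ simultaneously.

Let $\zeta$ be primitive of degree $s\le\varepsilon n$, and put $m=|(U+\zeta)^-|$. Take a
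black triangle for each unit of $\zeta^-$ and a white one for each unit of $\zeta^+$, and
glue them along equal lines. The surface is connected because $\zeta$ is primitive. All
but $m$ black faces can be assigned distinct observations, and we call the rest defects.
Mark the defects and any $i$ other black faces, and pass to the core. Different choices
give different realized cores, so $\binom{s-m}{i}\le(eC_2)^i$. Thus $s-m\le eC_2i$, which
proves (a).

For (b) we have $m=0$. Given a white face, mark the black faces adjacent to it and pass to
the core. The cell of the white face consists of levels of the marked observations, so a
realized core accounts for at most $27$ cells. We may thus take
$|R|\le|U|+27\sum_{j\le3}Z_{j,0}$, which has expectation $O(n^2)$.
\end{proof}

Assume the conclusions of Lemma~\ref{lem:gap}, and choose $c$ so that
$K+3CK\log n\le\varepsilon n$. Call a table $w$ \emph{near} if $w-U$ is a conformal sum of
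primitive moves $\zeta_a$ of degree at most $\varepsilon n$. We claim that if $w$ is near,
$|w^-|\le K$, and $\zeta$ is a move of degree at most $K$, then $w+\zeta$ is near.

By conformality, $\sum_a|(U+\zeta_a)^-|\le|w^-|\le K$. At each cell $x$ where $\zeta$ and
$w-U$ have opposite signs, select $|\zeta_x|$ of the summands that are nonzero at $x$, or
all of them if there are fewer. At most $2K$ summands are selected. By
Lemma~\ref{lem:gap}(a) their degrees total at most $3CK\log n$. Let $\zeta'$ be $\zeta$
plus the selected summands. Then $\zeta'$ has degree at most $\varepsilon n$, and it has
no cancellation with the other summands. Decomposing $\zeta'$ conformally proves the claim.

It follows that every $v\in\C_{K,K}(U)$ is near. Since $v\ge0$, each summand of $v-U$
satisfies $U+\zeta_a\ge0$. So $v$ is supported on $R$.

With high probability $N=|U|=(\lambda+o(1))n^2\le n^2$. There are at most
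$\binom{2n^2}{n^2}^3\le2^{6n^2}$ margin vectors with $N\le n^2$. So with high probability
the observed $b$ has probability at least $2^{-7n^2}$. Each $v\in\F(b)$ then has
$\pi_b(v)\le2^{7n^2}(\lambda/n)^N$, and
\[
\pi_b(\C_{K,K}(U))\le\binom{|R|+N}{N}2^{7n^2}(\lambda/n)^N
\le e^{O(n^2\log\log n)}n^{-N}. \tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{cor:slow}}

Given $b$, the chain is stationary. So at each time the current table has the law of $U$
and is independent of the next proposal $\zeta$. If $\zeta$ has degree greater than $K$,
it is applicable with probability $\Pr(U\ge\zeta^-)\le(\lambda/n)^K\le e^{-cn}$. With high
probability no such move is accepted in $e^{cn/2}$ steps. Now apply
Theorem~\ref{thm:below}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:relax}}

A \emph{circulation} is an integer vector $h$ on the lines whose inflow and outflow agree
at each level $x$. Write $d_h(x)$ for their common value. Every $Au$ is a circulation. For
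a cell $o$, let $o[x]$ and $o[e]$ be the cells obtained by substituting into $o$ the level
$x$, or the two levels of the line $e$. Define
\[
\cone_o(h)=\sum_eh(e)\,o[e]-\sum_xd_h(x)\,o[x]+\Big(\sum_{x\in V_1}d_h(x)\Big)o .
\]
Expanding gives $A\cone_o(h)=h$. For a cell $c$, the table $c-\cone_o(Ac)$ is a basic move
if $c$ and $o$ share no level, and is zero otherwise. By linearity,
\begin{equation}\label{eq:basic}
\text{every move $\zeta$ is a sum of at most $|\zeta|$ basic moves.}
\end{equation}
Hence $\C_{K,0}(U)\subseteq\C_{4,8K}(U)$, and the corollary follows from
Theorems~\ref{thm:above} and~\ref{thm:below}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:above}}

By Proposition~\ref{prop:four} we can fix $t\ge4$ with $\alpha_t\lambda^t\ge300t$. Put
$K=\max(t,10^4)$. Write $u\sim v$ if $v\in\C_{K,0}(u)$. This equivalence is preserved when
a nonnegative table is added to both sides. The \emph{load} $\Delta(u)$ of a table is the
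maximum, over levels $x$, of $\sum_{c\ni x}|u_c|$. The load of a vector on the lines is
defined in the same way.

The plan is as follows. We define reservoirs, and show that in the presence of a reservoir
any move of small load can be carried out (Steps 1 and 2). The table $U$ is a reservoir
(Step 3). We use it to build a much sparser reservoir $T$ (Step 4). Keeping $T$ in place,
we then change the rest of the table a little at a time (Step 5).

Besides the Chernoff and Hoeffding bounds, including the version for sampling without
replacement, we use three results.
\begin{itemize}
\item[(J)] \cite[Theorem 2.14]{JLR}. Keep each element of a finite set independently with
probability $\rho$. For subsets $S_1,\dots,S_k$, let $\mu=\sum_i\rho^{|S_i|}$ and
$\Xi=\sum\rho^{|S_i\cup S_j|}$, summed over ordered pairs with $S_i\cap S_j\ne\emptyset$,
including $i=j$. The probability that no $S_i$ is entirely kept is at most
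$\exp(-\mu^2/2\Xi)$.
\item[(M)] \cite{McD}. Consider a function of independent uniform permutations of total
length $O(n)$ that changes by at most $a$ under any transposition. With probability
$1-n^{-\omega(1)}$ it is within $a\sqrt n\log n$ of its mean.
\item[(N)] \cite[Theorem 1.2, with $r=3$, $\delta=1/2$]{EGJ}. Let $\Gamma$ be large and
$\eta=1/900$. Let $\mathcal H$ be a $3$-uniform hypergraph with degrees at most $\Gamma$,
codegrees at most $\Gamma^{1/2}$, and at most $\exp(\Gamma^{\eta^2})$ edges. Given at most
$\exp(\Gamma^{\eta^2})$ sets of edges, each of size at least $\Gamma^{3/2}$, some matching
contains $(1\pm\Gamma^{-\eta})|E|/\Gamma$ edges of each given set $E$.
\end{itemize}

\subsubsection*{Step 1. Signed tables of small load}

\begin{lem}\label{lem:fill}
\begin{enumerate}
\item[(a)] Every circulation $L\ge0$ equals $Aw$ for a table $w$ with
$\Delta(w)\le5\Delta(L)$.
\item[(b)] If $Au=Av$ and $\Delta(u-v)\le D$, where $1\le D\le n$, then basic moves join
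$u$ to $v$ through tables $w$ with $\Delta(w-v)\le\sqrt{nD}\log^3n$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Decompose $L$ into directed cycles, and consider one of them,
$x_1y_1z_1\dots x_ky_kz_k$. Subtracting the margins of the cells $\{x_i,y_i,z_i\}$ leaves
a cycle with alternating signs on the levels $x_i,z_i$. Parallel chords cut it into $k-1$
alternating $4$-cycles, with each level on at most two of them. The $i$th $4$-cycle is the
margin vector of the four signed cells obtained by adjoining $y_i$ to its lines. Each level
of the original cycle is used in at most five cells.

(b) Let $\phi(i)=\lceil i/2\rceil$ act on each class, and hence linearly on lines and cells.
Put $J=\lceil\log_2n\rceil$, so that $\phi^J$ is constant on each class. For $x\in V_a$, let
$x^*$ be the level of $V_{a+1}$ with the same index, and set $p(x)=xx^*-(\phi x)x^*$. For a
line $e$ from $x$ to $y$, the vector $e+p(y)-\phi e-p(x)$ is a circulation. Let $H(e)$ be its
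cone with apex $(i,i,i)$, where $i$ is the index of $x$, and extend $H$ linearly. Then
$AH(h)=h-\phi h$ for every circulation $h$. Also $\Delta(H(h))=O(\Delta(h))$, because $H(e)$
has bounded norm and uses only the indices of $x,y,\phi x,\phi y$. Define
\[
\Pi(w)=\sum_{j<J}H(\phi^jAw)+\phi^Jw .
\]
Then $A\Pi(w)=Aw$, the map $\Pi$ vanishes on moves, and $|\Pi(c)|=O(\log n)$ for each cell $c$.

List the $|u-v|\le nD$ signed cells of $u-v$ in random order, with partial sums $w_k$. Let
$N_{j,e}$ be the number of them whose image under $\phi^j$ contains the line $e$. Their signs
sum to zero. By Hoeffding's inequality, some order satisfies
$(\phi^jAw_k)(e)=O(\sqrt{N_{j,e}\log n})$ for all $j\le J$, $e$ and $k$. At any level,
$O(n/2^j)$ lines have $N_{j,e}>0$, and these numbers sum to at most $2^{j+1}D$. By
Cauchy--Schwarz, $\Delta(\phi^jAw_k)=O(\sqrt{nD\log n})$. Hence
$\Delta(\Pi(w_k))=O(\sqrt{nD}\log^{3/2}n)$.

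The tables $u-w_k+\Pi(w_k)$ run from $u$ to $v$. Consecutive ones differ by a move of norm
$O(\log n)$, which by \eqref{eq:basic} is a sum of $O(\log n)$ basic moves.
\end{proof}

\subsubsection*{Step 2. Reservoirs}

A \emph{bowtie} on the line from $x$ to $y$ is a sum of two cells $\{x,p,z\}+\{q,y,z\}$ on five
levels. Its \emph{roots} are $x$ and $y$. Its six lines form a \emph{long path}
$x\to p\to z\to q\to y$ and a \emph{short path} $y\to z\to x$.

Let $h$ be a closed directed walk of length at most $12$, viewed as a circulation. An
\emph{absorber} for $h$ is a table $W\ge0$ together with tables $W'$ and $Y$ such that
\[
|W|\le\log^2n,\qquad W\sim W',\qquad AY=h,\qquad|Y|\le100,\qquad W'+Y\ge0 .
\]
Its \emph{roots} are the levels on $h$. Bowties and absorbers $W$ are called \emph{pieces}.

\begin{defn}
A table $T\ge0$ is a \emph{$\delta$-reservoir} if the following holds for every table $F\ge0$
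with $\Delta(F)\le n^{1-\delta}$ and every set $O$ of at most $n^{1-\delta}$ levels. Each line
has a bowtie, and each closed directed walk of length at most $12$ has an absorber, that is at
most $T$, uses no cell in the support of $F$, and has no non-root level in $O$.
\end{defn}

\begin{lem}\label{lem:absorb}
Fix $0<\delta<1/7$. Let $T$ be a $\delta$-reservoir, and let $0\le F\le T$ with
$\Delta(F)\le n^{1-2\delta}$.
\begin{enumerate}
\item[(a)] If $L\ge0$ is a circulation with $\Delta(L)\le D$, where $1\le D\le n^{1-3\delta}$,
there are tables $0\le W\le T-F$ and $u\ge0$ with $Au=L+AW$ and $\Delta(W)\le\sqrt{nD}\log^3n$.
\item[(b)] If $u,v\ge0$, $Au=Av$ and $\Delta(u)\le n^{1-7\delta}$, then $T-F+u\sim T-F+v$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $w$ be a table with $Aw=L\ge0$ and $\Delta(w)\le5D$. We \emph{represent} $w$ by a
nonnegative table as follows, counting cells and lines with multiplicity. Choose a bowtie on
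each side of each cell of $w^-$. Since $Aw^+=L+Aw^-$, we can match the sides of the cells of
$w^+$ bijectively with the lines of $L$ and the long paths of the bowties, preserving
endpoints. This turns each cell of $w^+$ into a closed directed walk of length at most $12$.
Each cell of $w^-$ gives a closed directed walk of length $6$, made of three short paths.
Choose an absorber for each of these walks. All pieces are to lie in $T-F$ and to have disjoint
supports. The walks sum to $L$ plus the margins of the bowties. So the table
\begin{equation}\label{eq:rep}
T-F-\sum(\text{bowties})+\sum_{\text{absorbers}}(W'-W+Y)
\end{equation}
is nonnegative and has margins $A(T-F)+L$.

We choose pieces one at a time. Each avoids $F$, the pieces currently held, and the set $O$ of
levels that are non-root levels of at least $\sqrt{nD}$ pieces currently held. There are
$O(nD)$ pieces, so $|O|=O(\sqrt{nD}\log^2n)$. A level is a non-root level of at most
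$\sqrt{nD}+1$ pieces. It is a root of $O(D)$ pieces through the cells of $w$ containing it, and
of at most two more for each bowtie in which it is a non-root level. The total load of the
pieces is therefore $O(\sqrt{nD}\log^2n)=o(n^{1-\delta})$, and the next piece always exists.
The same bounds hold if pieces are also released, or if boundedly many extra ones are held.

For (a), represent the table given by Lemma~\ref{lem:fill}(a). Let $W$ be the sum of all the
pieces, and let $u=\sum(W'+Y)$.

For (b), put $L=Au$ and $D=n^{1-3\delta}$. Since $\Delta(v)=\Delta(u)$,
Lemma~\ref{lem:fill}(b) joins $u$ to $v$ by basic moves through tables of load at most $D$. If
$w\ge0$, every representation of $w$ is equivalent to $T-F+w$: for each cell $c$ of $w$, pass
from $W$ to $W'$ and apply the move $Y-c$. It remains to follow one basic move from $w$ to
$\tilde w$.

This move adds or removes eight cells in $w^+$ and $w^-$ in total. Discard the bowties of
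removed negative cells and choose bowties for added ones. Keep all matched pairs whose two
members survive. The remaining sides and paths can be matched because $A\tilde w=L$. At most
$24$ bowties and $56$ absorbers are discarded or newly needed, and we choose the new ones while
still holding the old. Starting from \eqref{eq:rep}, first pass from $W$ to $W'$ in each new
absorber. Then, in one step, add the new tables $Y$, subtract the discarded ones, remove the new
bowties and restore the discarded ones. This step preserves margins, has degree less than
$10^4$, and ends at a nonnegative table. Finally pass from $W'$ to $W$ in each discarded
absorber. The result represents $\tilde w$.
\end{proof}

\subsubsection*{Step 3. The data form a reservoir}

Put $\epsilon=10^{-8}$. Let $\mathcal R$ contain each line with probability $n^{-\epsilon}$,
independently of each other and of $U$. Let $G=\{e\in\mathcal R:b(e)\ge12\}$. With high
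probability $b(e)\le\log n$ for all $e$, and
\begin{equation}\label{eq:typ}
\sum_{z\in V_a}\prod_{i=1}^k\psi_i(x_iz)=n\prod_{i=1}^k\E\psi_i+O(n^{2/3})
\end{equation}
for all $k\le50$, all distinct $x_1,\dots,x_k\notin V_a$, and all
$\psi_i\in\{b,\mathbf 1_{b\ge1},\mathbf 1_G\}$. Indeed, the terms for different $z$ are
independent. Two lines $x_iz$ share at most one cell, so each term has mean
$\prod\E\psi_i+O(1/n)$. Hoeffding's inequality applies after truncating $b$ at $\log n$.

A \emph{leaf} on a cell $c$ is the set of black cells of a minimal sphere of size $t$, with the
root labeled by $c$ and the inner vertices labeled by new levels. One move turns a leaf into a
table containing $c$. If cells $c,c'$ share no level, there is a basic move that produces $c$
and consumes $c'$ and three \emph{side cells}. Each side cell has two levels of $c$ and one of
$c'$.

Let $\ell=\lceil\log n\rceil$. A \emph{chain} on $c_0$ is specified by cells $c_1,\dots,c_\ell$
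on new levels and by the following blocks. For $j\le\ell$, block $j$ consists of leaves on the
three side cells of $(c_{j-1},c_j)$. Block $\ell+1$ is a leaf on $c_\ell$. The chain is
\emph{proper} if all its new levels are distinct and lie outside $c_0$. We identify a proper
chain with the set of the $(3\ell+1)t$ cells in its leaves. Working back from $c_\ell$ shows
that it is equivalent to a table containing $c_0$. Its cells are the black faces of a planar
map, so every nonempty subset has excess at least $2$. In a \emph{random chain}, all spheres
and new levels are chosen independently and uniformly. Let $\rho=1-e^{-\lambda/n}$ be the
probability that a cell of $U$ is occupied.

\begin{lem}\label{lem:overlap}
Let $\mathbf W$ be a union of at most $24$ proper chains, whose new levels are distinct and lie
outside all their initial cells. Let $\mathbf V$ be its set of levels. If $c_0$ has $a_0$ levels
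in $\mathbf V$ and $W$ is a random chain on $c_0$, then
\[
\E\bigl[\rho^{-|W\cap\mathbf W|};\ W\text{ proper},\ W\cap\mathbf W\ne\emptyset\bigr]
\le n^{\min(a_0-2,\,0)}\pl .
\]
\end{lem}

\begin{proof}
We first show that a set of $t$ cells of $\mathbf W$ that avoids the first blocks and has excess
$2$ is a leaf of $\mathbf W$. Suppose it contains no whole leaf. By Lemma~\ref{lem:min} it covers
at least $t$ inner levels of leaves, hence at most two other levels. It meets $k\ge2$ leaves, in
parts of excess at least $2$ each. Two of these leaves share at most one level, which is not
inner. So the parts and their shared levels form a forest, and the excess is at least
$2k-(k-1)\ge3$, a contradiction.

Let $S=W\cap\mathbf W$, let $B$ be the set of levels of $W$ in $\mathbf V$, and put
$E=|B|-|S|\ge2$. Let $a_j=|c_j\cap B|$, and let $k_j$ count the leaves of block $j$ contained in
$S$. The \emph{slack} of a leaf is its number of inner levels in $B$ minus its number of cells in
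$S$, plus $1$ if it is contained in $S$. By Lemma~\ref{lem:min} the slack is nonnegative. If
$\sigma_j$ is the total slack in block $j$, then
\begin{equation}\label{eq:E}
E=\sum_{j=0}^\ell a_j-\sum_{j=1}^{\ell+1}k_j+\sum_{j=1}^{\ell+1}\sigma_j .
\end{equation}
For $j\le\ell$ we have $k_j\le a_j$. Also $k_j\ge1$ forces $a_{j-1}\ge2$, and $k_j\ge2$ forces
$a_{j-1}=3$.

Call block $j\le\ell$ \emph{empty} if it has no level in $B$, and \emph{complete} if $k_j=3$. The
quantity $(a_{j-1}+a_j)/2-k_j+\sigma_j$ is nonnegative, and it is at least $1/2$ for a block that
is neither empty nor complete. This is immediate unless $a_{j-1}=a_j=0$. In that case a leaf with
a level in $B$ has positive slack, because nonempty sets of its cells have excess at least $2$.
By \eqref{eq:E}, at most $2(E+1)$ blocks $j\le\ell$ are neither empty nor complete.

Call a complete block \emph{regular} if it avoids the first blocks of $\mathbf W$. All but $O(1)$
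complete blocks are regular. Call the blocks that are neither empty nor regular, including the
last one, \emph{exceptional}. There are $O(E)$ of them. An empty block is never adjacent to a
regular one. So for given $E$, the sequence of block types can be chosen in $\log^{O(E)}n$ ways.

Let $s_j$ be the number of cells of block $j$ in $S$, and let $\beta_j$ be the number of its new
levels in $B$. Then
\[
\rho^{-|S|}=n^{a_0-E}\prod_jn^{\beta_j}(n\rho)^{-s_j}.
\]
Expose the blocks in order. We bound the conditional expectation of the $j$th factor on the event
that block $j$ has a given type. For an empty block it is at most $1$. For an exceptional block it
is $\pl$, since $|\mathbf V|=O(\log n)$. In a regular block, each of the three leaves is one of the
at most three leaves of $\mathbf W$, outside the first blocks, through a given level of $c_{j-1}$.
Its root level in $c_j$ is one of its $t+2$ levels. By Lemma~\ref{lem:min} these choices determine
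the block. Each outcome has probability $\alpha_t^{-3}n^{-3t}$, so the expectation is at most
\[
\Big(\frac{3(t+2)}{\alpha_t(n\rho)^t}\Big)^3\le e^{-10}.
\]
Hence the outcomes with a given $E$ contribute at most $n^{a_0-E}\log^{O(E)}n$. Summing over $E$
proves the lemma, except for the term $a_0=3$, $E=2$. In that case \eqref{eq:E} forces
$k_{\ell+1}=1$ and $k_j=a_j$ for $1\le j\le\ell$. Then $a_\ell=3$, and by downward induction all
blocks $j\le\ell$ are complete. This term is at most $ne^{-10(\ell-O(1))}\pl\le1$.
\end{proof}

\begin{lem}\label{lem:data}
For each fixed $0<\delta<1$, with high probability $U$ is a $\delta$-reservoir.
\end{lem}

\begin{proof}
Fix $O$, the support of $F$, and a closed directed walk $h=v_1\dots v_r$ with $r\le12$. Expose the
cells that contain a level of $h$. By \eqref{eq:typ} and the bound on $b$, we may assume that all
lines at these levels have $b\le\log n$, and that for each $i$ there are $\Omega(n)$ levels $z$
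with $b(v_iz),b(v_{i+1}z)\ge1$. For each such $z$, choose occupied cells $\{v_i,p,z\}$ and
$\{q,v_{i+1},z\}$. Any level off $h$ occurs in at most $\log n$ of these pairs. Discard the $o(n)$
pairs that meet the support of $F$, or in which $p$, $q$ or $z$ lies in $O$ or on $h$. There remain
$\Omega(n)$ bowties on $v_iv_{i+1}$. This already gives the required bowties, as every line lies on
a triangle.

Choose independently and uniformly a cell $o$ and, for each $i$, one of the remaining bowties
$B_i=\{v_i,p_i,z_i\}+\{q_i,v_{i+1},z_i\}$. With indices modulo $r$, set
\[
Y=\sum_i\bigl(\{v_i,v_{i+1},z_i\}+\{v_i,p_i,q_{i-1}\}-B_i\bigr)
+\cone_o\Big(\sum_i(p_iz_i+z_iq_i-p_iq_{i-1})\Big).
\]
The argument of the cone is a circulation, with flow $1$ through each $z_i$ and flow $0$ through
each $p_i$ and $q_i$. We have $AY=h$ and $|Y|\le100$. Apart from the bowties, the negative cells of
$Y$ are the $2r$ cells $o[p_iq_{i-1}]$ and $o[z_i]$. Each has three independent levels, and each of
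these takes any given value with probability $O(\log n/n)$.

Choose a random chain on each of these $2r$ cells, and let $\mathbf W$ be their union. Call the
outcome \emph{valid} if all the chosen levels are distinct and lie off $h$ and outside $O$, and
$\mathbf W$ avoids the support of $F$. Every cell of a leaf contains an inner level, which is
uniform, so it lies in the support of $F$ with probability at most $n^{-\delta}$. Hence the outcome
is valid with probability $1-o(1)$. If a valid $\mathbf W$ is entirely occupied in $U$, then
$\mathbf W+\sum B_i$ is an absorber of the required kind. The cells of $\mathbf W$ have not been
exposed.

Apply (J) to the sets $\mathbf W$ of all valid outcomes. Fix one of them and draw a second outcome
at random. Given its initial cells, its chains are independent. If these cells have
$a^{(1)},\dots,a^{(2r)}$ levels in $\mathbf V$, then Lemma~\ref{lem:overlap} bounds the expectation
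of $\rho^{-|\mathbf W\cap\mathbf W'|}$, over valid outcomes $\mathbf W'$ that meet $\mathbf W$, by
\[
\prod_i\bigl(1+n^{\min(a^{(i)}-2,0)}\pl\bigr)-1\le\sum_in^{\min(a^{(i)}-2,0)}\pl .
\]
Since $\Pr(a^{(i)}\ge k)\le n^{-k}\pl$, averaging gives $\Xi/\mu^2\le n^{-2}\pl$. So no absorber
exists with probability at most $\exp(-n^{2-o(1)})$. There are only $\exp(O(n^{2-\delta}\log n))$
choices of $h$, $O$ and the support of $F$, and a union bound finishes the proof.
\end{proof}

\subsubsection*{Step 4. A sparse reservoir}

From now on $\delta=150\epsilon$.

\begin{lem}\label{lem:template}
If $b\le\log n$ and \eqref{eq:typ} holds, there is a $\delta$-reservoir $T$ such that $AT$ is
supported on $\mathcal R$, the vector $b'=b-AT$ is nonnegative, and for some
$\lambda'=\lambda-o(1)$ and every line $xy$,
\begin{equation}\label{eq:reg}
\sum_zb'(xz)b'(yz)=\lambda'^2n+O(n^{2/3}),
\end{equation}
where $z$ runs over the third class.
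\end{lem}

\begin{proof}
Choose $m$ with $n\le2^m<2n$. Label each class by an independent uniform injection into
$\mathbb F_2^m$. Let $T_0$ be the sum of the cells whose labels add to zero and whose three lines
lie in $G$, and put $T=12T_0$. A line lies in at most one cell of $T_0$, so $AT\le b$. Write
$\gamma=\E\mathbf 1_G=\Theta(n^{-\epsilon})$.

We first check \eqref{eq:reg}. The value $AT_0(xz)$ is the number of triangles of $G$ on $xz$ whose
labels add to zero. Expand the left side of \eqref{eq:reg} accordingly. At most one $z$ has $xyz$ as
a zero-sum triangle, which contributes $O(\log^2n)$. For the remaining terms, $k\in\{1,2\}$
prescribed triangles have zero sum with probability $(1+O(1/n))2^{-mk}$. Counting triangles with
\eqref{eq:typ} shows that the mean is $(\lambda-12n\gamma^3/2^m)^2n+O(n^{2/3})$. Given the labels of
$x$ and $y$, a transposition of other labels changes $O(1)$ terms, each of size $O(\log^2n)$. This
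conditioning does not affect the estimate of the mean, and (M) gives \eqref{eq:reg}.

For a line $e$, let $e^*$ be the level of the third class, if there is one, whose label is the sum
of the labels on $e$. Let $c$ be a cell with sides $e_1,e_2,e_3$. The cells $e_i\cup\{e_i^*\}$ and
$\{e_1^*,e_2^*,e_3^*\}$ all have label sum zero. If the six levels involved exist and are distinct,
one basic move turns these four cells into a table containing $c$. Call $c$ \emph{available} if
moreover all four lie in $T_0$.

Let $Q$ be a set of at most $12$ levels. Call a cell $o$ \emph{good} for $Q$ if $o[x]$ is available
for every $x\in Q$, and the levels of $o$ and the levels $e^*$, for the $k\le27$ distinct sides $e$
of these cells, are distinct and lie outside $Q$. This asks for a copy in $G$ of a fixed graph with
$3+k$ vertices outside $Q$, no edge inside $Q$, and at most $144$ edges, subject to $k$ equations on
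the labels. By \eqref{eq:typ} there are $\Omega(\gamma^{144}n^{3+k})$ copies. Condition on the labels
of $Q$. Within each class, the labels required of the $e^*$ and the label of the level of $o$ are
distinct nonconstant affine functions of the labels of $o$. So the equations hold with probability
$\Omega(n^{-k})$, and the expected number of good cells is $\Omega(\gamma^{144}n^3)$. A given label
plays a given role for at most $n^2$ cells $o$, so a transposition changes the count by $O(n^2)$. By
(M), we can fix labels satisfying \eqref{eq:reg} for which every $Q$ has at least
$n^{3-145\epsilon}$ good cells.

Now let $F$ and $O$ be given. At most $O(n^2|O|)$ good cells involve a level of $O$ outside $Q$. Each
cell of $T_0$ required by $o$ either contains a level of $Q$ and determines one level of $o$, or
determines two levels of $o$. So at most $O(n^2\Delta(F)+n|F|)$ good cells require a cell in the
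support of $F$. Both bounds are $O(n^{3-\delta})$, so some good cell $o$ avoids $F$ and $O$.

For a walk $h$, let $Q$ be its set of levels and take $Y=\cone_o(h)$. Then $Y^-=\sum_xd_h(x)o[x]$ has
norm at most $12$. Let $W$ be the sum, with the same multiplicities, of the four cells that produce
each $o[x]$. Then $W\le12T_0$ is an absorber for $h$. For a line $xy$, take $Q=\{x,y\}$, and let $z$
be the level of $o$ in the third class. The cells of $T_0$ on $xz$ and $yz$ form a bowtie.
\end{proof}

\subsubsection*{Step 5. Joining two samples}

Given $b$, let $U'$ be a sample from $\pi_b$, independent of $U$ and $\mathcal R$. It has the same law
as $U$. It suffices to prove that $U\sim U'$ with high probability. Put $\delta_0=\epsilon/100$. By
Lemma~\ref{lem:data} we may assume that $U$ and $U'$ are both $\delta_0$-reservoirs. Take $T$ from
Lemma~\ref{lem:template}.

\emph{Installing $T$.} Let $U_1$ be the restriction of $U$ to the cells that have a side in
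$\mathcal R$. By Chernoff's bound, with high probability $\Delta(U_1)\le n^{1-\epsilon}\log^2n$. The
circulation $L=AU_1-AT$ is nonnegative. Lemma~\ref{lem:absorb}(a), applied to $U$ with $F=U_1$, gives
$W\le U-U_1$ and $u\ge0$ with $A(T+u)=A(U_1+W)$ and $\Delta(W)\le n^{1-\epsilon/3}$. By
Lemma~\ref{lem:absorb}(b) with $F=U_1+W$, we may replace $U_1+W$ by $T+u$. The same argument applies to
$U'$. Thus
\[
U\sim T+X,\qquad U'\sim T+X',\qquad X,X'\ge0,\qquad AX=AX'=b' .
\]

\emph{A common approximate refinement.} Make $b'(e)$ \emph{tokens} for each line $e$. Distribute them
among the sides of the cells of $X$, counted with multiplicity, and separately among those of $X'$. Let
$M=\lceil n^{8\delta}\rceil$, and color all these cells independently and uniformly from $[M]$. This
gives $X=\sum_iX_i$ and $X'=\sum_jX'_j$, and with high probability all the summands have load at most
$2n\log n/M$. Each token receives a pair of colors $(i,j)$.

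Let $\mathcal H$ be the hypergraph on the tokens whose edges are the triples that form the sides of a
cell and have the same pair of colors. Its codegrees are at most $\log n$. Given the colors of a token
on $xy$, its degree is a sum over $z$ of independent terms, each at most $\log^2n$. Except for the at
most $2\log n$ levels $z$ for which $xyz$ occurs in $X$ or $X'$, the term for $z$ has mean
$b'(xz)b'(yz)/M^4$. By \eqref{eq:reg} and Hoeffding's inequality, we can fix a coloring in which all
degrees are $\lambda'^2n/M^4+O(n^{2/3})$. Then the maximum degree $\Gamma$ is at least $n^{0.98}$, and
all degrees are at least $(1-n^{-1/4})\Gamma$.

By \eqref{eq:reg}, each level $x$ meets between $n^{0.9}$ and $2n\log n$ tokens. Apply (N) to the sets
of edges whose cell contains $x$. We obtain a matching that leaves at most $n^{1-1/1000}$ tokens
uncovered at each level. Let $Z_{ij}$ be the table formed by its edges of color $(i,j)$, and let
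$Z=\sum Z_{ij}$. The circulations
\[
L_i=AX_i-\sum_jAZ_{ij},\qquad L'_j=AX'_j-\sum_iAZ_{ij}
\]
are nonnegative and have load at most $n^{1-1/1000}$.

\emph{Changing one color at a time.} Apply Lemma~\ref{lem:absorb}(a) to $T$ and to these $2M$
circulations in turn, each time with $F$ the sum of the parts of $T$ already used. We obtain
nonnegative tables with
\[
Au_i=L_i+AW_i,\qquad Au'_j=L'_j+AW'_j .
\]
Write $W,W',u,u'$ for their sums. Then $W+W'\le T$, and all four sums have load
$O(Mn^{1-1/2000}\log^3n)\le n^{1-8\delta}$.

The tables $X_i+W_i$ and $\sum_jZ_{ij}+u_i$ have equal margins and load at most $n^{1-7\delta}$. By
Lemma~\ref{lem:absorb}(b) with $F=W$, we can replace the first by the second for $i=1,\dots,M$ in turn.
Doing the same for $X'$ gives
\[
T+X\sim T-W+Z+u,\qquad T+X'\sim T-W'+Z+u' .
\]
Finally, $u+W'$ and $u'+W$ have equal margins and load at most $n^{1-7\delta}$. One more use of
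Lemma~\ref{lem:absorb}(b), with $F=W+W'$, joins the two right-hand sides. Hence $U\sim U'$ with high
probability. Equivalently, $\E\,\pi_b(\C_{K,0}(U))\to1$. \hfill$\square$

\end{document}
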